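# What Missing Feedback Is Worth in Batch Learning From Logged Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged bandit data record a context, an action and its propensity score, but the feedback is often missing. We determine how much such samples contribute to off-policy learning. Consider $n$ samples with feedback, $m$ samples without, and a comparator whose importance weights are at most $C$. For every class of deterministic policies, the minimax regret is, up to universal constants,

$$\min\Big\{1,\ \sqrt{\frac{C\,d_C}{n}}+\frac{C\,d_{DS}}{n+m}\Big\}.$$

Here $d_{DS}$ is the Daniely–Shalev-Shwartz dimension, and $d_C$ is a new dimension within a factor $O(\log C)$ of the Natarajan dimension. Thus a sample without feedback is as useful as one with feedback, until the learner does as well as if it knew the logging policy. We prove the same law for the truncated risk of every class of stochastic policies, up to polynomial losses that do not depend on the class. The saving in feedback can be linear in the number of actions.

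## 1 Introduction

Recommendation and advertising systems log the contexts they meet, the actions they take and the probabilities of those actions. Counterfactual risk minimization uses these logs and the observed feedback to learn a better policy (Swaminathan and Joachims, 2015). Feedback is the expensive part of a log, since it may be lost, delayed or bought from annotators.

Aminian et al. (2022) introduced semi-supervised batch learning (S2BL), in which a known-feedback dataset is accompanied by a missing-feedback dataset. They use the latter to estimate a feedback-free regularizer and report large empirical gains. Their risk bound, however, does not improve with the number of missing-feedback samples. It is not obvious that any worst-case guarantee can. The propensity scores are already recorded, and the additional samples say nothing about the costs.

This paper determines how much feedback these samples can replace. Our contributions are the following.

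- We find the minimax regret of S2BL for every deterministic policy class, with no logarithmic gap (Theorem 4.1). Under an average coverage condition, we show that missing-feedback samples pay for a term of leading order (Theorem 4.3).
- We show that, for every stochastic policy class, there is essentially no trade-off between the two datasets (Theorem 5.1). The feedback needed is that of a learner who knows the logging policy. The total amount of data needed is that of a fully supervised learner.
- With $k$ actions, we show that the saving is at most a factor $O(\log k)$ for deterministic classes, and can be of order $k$ for stochastic classes (Corollary 4.2 and Proposition 5.2).

The saving arises because a propensity score describes only the logged action at the logged context. To act at a new context, the learner must also predict which actions the logging policy supports there. This can be the harder part of the problem, and it needs no feedback.

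## 2 Related Works

**Pessimism and Importance Weighting:** For a known logging policy and Natarajan dimension $d_N$, Jin et al. (2022) prove regret of order $\sqrt{Cd_N\log(nk)/n}$ and a lower bound of order $\sqrt{Cd_N/n}$. Gabbianelli et al. (2023) treat finite classes and PAC-Bayesian posteriors with the implicit exploration estimator of Neu (2015). We close the logarithmic gap for every class. We also identify a second term, which appears when only the logged propensities are available.

**Semi-supervised Policy Learning:** Li et al. (2014) argue that unlabeled actions are unlikely to help in multi-armed off-policy evaluation. Huang et al. (2027) obtain minimax savings when the unlabeled records contain surrogate outcomes tied to the treatment effect. We have no surrogates and assume nothing about the costs beyond boundedness.

**Multiclass Classification:** The closest result is the excess risk $\widetilde\Theta(\sqrt{d_N/n}+d_{DS}/n)$ of supervised classification (Cohen et al., 2025; Pabbaraju, 2026), refined by Li et al. (2026). From Cohen et al. we take the plan of first learning short lists of labels by multiplicative weights. Our dimension $d_C$ is a restricted form of the exponential dimension of Brukhim et al. (2022). The pseudo-cube lower bound adapts an argument of Daniely and Shalev-Shwartz (2014).

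**Other Tools:** Running a learner on all labelings or subsamples is a device of Hopkins et al. (2022). Lemma A.1 is the multivalued order-shattering identity (Anstee et al., 2002; Felszeghy et al., 2006). The packing and chaining arguments follow Dudley (1978). Growing a cover by rewarding what is still uncovered comes from exploration in reinforcement learning (Agarwal et al., 2020).

## 3 Preliminaries

**Notations:** The symbols $\lesssim$ and $\asymp$ hide universal constants, and $K$ is a sufficiently large universal constant. We write $a\wedge b=\min(a,b)$. Logarithms are natural. The context set $\mathcal X$ and the action set $\mathcal A$ are countable.

**Problem Formulation:** An instance consists of a context distribution $P_X$, a logging policy $\pi_0$, and a conditional distribution of costs in $[-1,0]$ with mean $-r(x,a)$. We call negative costs rewards. The learner receives independent samples

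$$S=(x_i,a_i,p_i,c_i)_{i=1}^n,\qquad S_u=(x_j,a_j,p_j)_{j=1}^m,$$

where $x\sim P_X$, $a\sim\pi_0(\cdot|x)$ and $p=\pi_0(a|x)$. Put $N=n+m$. The learner knows the policy class $\Pi$ and the level $C$, and may output any policy $\hat\pi$. The true risk and the truncated risk are

$$R(\pi)=-\mathbb E\sum_a\pi(a|X)\,r(X,a),\qquad R_C(\pi)=-\mathbb E\sum_a(\pi\wedge C\pi_0)(a|X)\,r(X,a).$$

The truncated risk is the mean of the truncated inverse propensity score (IPS) estimator $\hat R_C(\pi)$, which averages the terms $c_i\min\{\pi(a_i|x_i)/p_i,\,C\}$. Always $R\le R_C$. A policy is *$C$-covered* if $\pi\le C\pi_0$ on the support of $P_X$, and then $R(\pi)=R_C(\pi)$.

The minimax regret is

$$\mathcal M(n,m)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \sup_{C\text{-covered }\pi\in\Pi}\ \big(\mathbb ER(\hat\pi)-R(\pi)\big).$$

We write $\mathcal M(n,\infty)$ when the learner is given $P_X$ and $\pi_0$ in place of $S_u$.

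**Complexity Measures:** Let $\Pi\subseteq\mathcal A^{\mathcal X}$ be deterministic. A *list* $L$ of size $T$ assigns at most $T$ actions to each context. For $\mathbf x\in\mathcal X^s$, with repetitions allowed, let

$$\Pi(\mathbf x,L)=\{(\pi(x_1),\dots,\pi(x_s)):\ \pi\in\Pi,\ \pi(x_i)\in L(x_i)\text{ for all }i\}.$$

For real $T\ge2$, the *restricted exponential dimension* is

$$d_T=\sup\{s:\ |\Pi(\mathbf x,L)|\ge2^s\text{ for some }\mathbf x\in\mathcal X^s\text{ and some list }L\text{ of size }T\}.$$

It is nondecreasing in $T$, and $d_2$ is the Natarajan dimension $d_N$. Lemma A.2 gives $d_T\lesssim d_N\log T$.

A *pseudo-cube* is a finite nonempty $W\subseteq\mathcal A^s$ in which every point has, for every $i$, a neighbor differing from it exactly in coordinate $i$. The dimension $d_{DS}$ is the supremum of those $s$ for which the restriction of $\Pi$ to some $s$ contexts contains a pseudo-cube.

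We abbreviate $P\{x:f(x)\notin L(x)\}$ to $P(f\notin L)$, and similarly for $P(f\ne f')$. A set of policies is *$\gamma$-separated* if $P(f\neq f')>\gamma$ for all distinct members.

## 4 Bounds on the Minimax Regret

In this section $\Pi$ is any class of at least two deterministic policies, and $C\ge2$, $n\ge1$, $m\ge0$. Infinite dimensions are allowed. The proofs are in App. B.

**Theorem 4.1.**

$$\mathcal M(n,m)\asymp\min\Big\{1,\sqrt{\frac{Cd_C}{n}}+\frac{Cd_{DS}}{n+m}\Big\},\qquad \mathcal M(n,\infty)\asymp\min\Big\{1,\sqrt{\frac{Cd_C}{n}}\Big\}.$$

No function of $d_N$ and $C$ can replace $d_C$. Binary classes have $d_C=d_N$. The class of all maps from $d$ contexts to $\lfloor C\rfloor$ actions has $d_N=d$ and $d_C\asymp d\log C$.

**Corollary 4.2.**

(a) $\mathcal M(n,m)\asymp\mathcal M(n,\infty)+\mathcal M(n+m,0)$.

(b) With $k$ actions, $\mathcal M(n,0)\lesssim\sqrt{\log k}\,\mathcal M(n,\infty)$. If $k\le C^u$ with $u\geq1$, then $\sqrt{\log k}$ can be replaced by a constant depending only on $u$.

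(c) For every $d$ there is a class with the following property, for all $\varepsilon$ below a universal constant. Regret $\varepsilon$ requires $n\gtrsim Cd/\varepsilon$ when $m=0$, but is attained with $n\lesssim C\log C/\varepsilon^2$ and $m\lesssim Cd/\varepsilon$.

If every action has propensity at least $1/C$, then $k\le C$. Hence, under full overlap, missing-feedback data improve the minimax regret by at most a constant factor.

The term paid by $S_u$ in Theorem 4.1 decays faster than the feedback term. This changes when the comparator may have small propensities. Define $\overline{\mathcal M}(n,m)$ as above, but over comparators with $\mathbb E[1/\pi_0(\pi(X)|X)]\le C$, that is, $\chi^2(\pi\|\pi_0)\le C-1$.

**Theorem 4.3.**

$$\min\Big\{1,\sqrt{\frac{Cd_N}{n}}+\sqrt{\frac{Cd_{DS}}{n+m}}\Big\}\ \lesssim\ \overline{\mathcal M}(n,m)\ \lesssim\ \sqrt{\frac{Cd_N\log(en)}{n}}+\sqrt{\frac{Cd_{DS}}{n+m}}.$$

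## 5 Semi-supervised Batch Learning with Stochastic Policies

Now let $\Pi$ be any class of stochastic policies, such as linear or deep softmax policies. We assume no coverage and use the truncated risk.

Call $(n,m)$ *$(C,\varepsilon)$-sufficient* if some learner satisfies $\mathbb ER_C(\hat\pi)\le R_C(\pi)+\varepsilon$ for all instances and all $\pi\in\Pi$. This implies $\mathcal M(n,m)\le\varepsilon$. Let $n_0(C,\varepsilon)$ be the least $n\ge1$ that is sufficient with $m=0$. Let $n_\infty(C,\varepsilon)$ be the least $n\ge1$ that is sufficient when $P_X$ and $\pi_0$ are given. The proofs are in App. C.

**Theorem 5.1.** Let $C\ge1$, $\varepsilon\in(0,1)$ and $T=\lceil C/\varepsilon\rceil$. Every $(C,\varepsilon)$-sufficient pair satisfies

$$n\ge n_\infty(C,\varepsilon),\qquad n+m\ge n_0(C,\varepsilon).$$

Conversely, $(n,m)$ is $(C,6\varepsilon)$-sufficient whenever

$$n\ge KC^2\varepsilon^{-5}\,n_\infty(T,\varepsilon),\qquad n+m\ge2T\,n_0(C,\varepsilon).$$

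The theorem needs no covering number or dimension. The two benchmarks in it can be far apart.

**Proposition 5.2.** Fix $C\ge1$ and $\varepsilon\in(0,1/2)$. There are $c_1,c_2>0$, depending only on $C$ and $\varepsilon$, such that for infinitely many $k$ some class over $k$ actions has both of the following properties.

(a) If $n+m\le c_1k$, then $\mathcal M(n,m)\ge1/2$.

(b) If $n\ge KC\varepsilon^{-2}\log(2C/\varepsilon)$ and $m\ge c_2k$, then $(n,m)$ is $(C,\varepsilon)$-sufficient.

## 6 Algorithms

**Common selection step:** Let $t=\lfloor n/4\rfloor$. Use the first $t$ known-feedback samples to compute $\hat R_C$, and keep only the contexts of the next $t-1$. All other samples, at least $N/2$ of them, form the *pool*. Their feedback is never used.

To act at a context $x$, put $X_{2t}=x$ and let $\hat P$ be the empirical distribution of $X_1,\dots,X_{2t}$. Build a finite set of candidates as a function of $\hat P$, the pool and a random seed drawn once. Select a candidate $\hat h$ and play $\hat h(\cdot|x)$. This defines the policy $\hat\pi$.

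**Algorithm 1 (deterministic classes).** The input is $\eta=2^{-J}$ with $J\ge3$.

1. Learn the lists $L_j$ of Lemma A.6 from the pool. Put $\Lambda_s=L_{\lceil\log_2C\rceil+s}$ for $0\le s\le J$.
2. Define the feedback-free regularizer
$$\Omega(f)=\sum_{s=0}^{J-1}2^{s/2}\hat P(f\notin\Lambda_s)+2^J\hat P(f\notin\Lambda_J).$$
3. Put $F_l=\{f\in\Pi:\Omega(f)\le2^l\}$ for $0\le l<J-3$, and $F_{J-3}=\Pi$. Let $G_l$ be a maximal $2^{l+3}\eta$-separated subset of $F_l$ under $\hat P$.
4. Minimize $\hat R_C(f)+\eta2^l$ over $l$ and $f\in G_l$.

**Algorithm 2 (stochastic classes).** Let $\mathsf A_0$ and $\mathsf A_\infty$ be learners attaining $n_0(C,\varepsilon)$ and $n_\infty(T,\varepsilon)$.

1. Put $q_0=0$. For $j=1,\dots,T$, take $n_0(C,\varepsilon)$ fresh pool samples and give each $(x,a,p)$ the synthetic reward $\mathbf 1\{q_{j-1}(a|x)<Cp\}$. Run $\mathsf A_0$ to get a policy $f_j$, and put $q_j=q_{j-1}+f_j$. Write $q=q_T$.
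2. For $j=1,\dots,T'=\lceil2T/\varepsilon^2\rceil$, simulate $n_\infty(T,\varepsilon)$ samples from the context distribution $\hat P$ and the logging policy $q/T$. With one fresh seed, run $\mathsf A_\infty$ on every binary reward vector for these samples. Let $H_j$ be the set of outputs.
3. Minimize $\hat R_C$ over the mixtures $\frac1{T'}\sum_jh_j$ with $h_j\in H_j$.

## 7 Conclusion and future works

Missing-feedback samples substitute for knowledge of the logging policy, and they do so as efficiently as samples with feedback. For deterministic classes this holds up to universal constants, and two dimensions give the amount of each kind of data required.

The results are information-theoretic and hold in expectation. The algorithms are improper, need $C$, and are not computationally efficient. The constants coming from Lemma A.5 are very large. Theorem 5.1 loses polynomial factors and raises the truncation level of one benchmark. Removing these losses remains open, as does an analogue for the untruncated risk.

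## Appendix A: Preliminaries

We use three earlier results.

**(F1)** (Haussler and Long, 1995.) For a list of size $T$, $|\Pi(\mathbf x,L)|\le\sum_{i\le d_N}\binom siT^{2i}$.

**(F2)** (Pabbaraju, 2026, Theorem 1, applied to the one-inclusion predictor.) There is a predictor that, given $j\ge0$ i.i.d. contexts from any distribution labeled by any $\pi\in\Pi$, has expected error at most $K_0d_{DS}/(j+1)$. The constant $K_0\geq1$ is universal.

**(F3)** (Brukhim et al., 2022.) Some class has $d_N=1$ and $d_{DS}=\infty$.

### A.1 The restricted exponential dimension

Let $W\subseteq\mathcal A^s$ be finite. A vector $b$ of $s$ positive integers is a *shape* of $W$ if some nonempty subset of $W$ has a prefix tree in which every node of depth $i-1$ has exactly $b_i$ children.

**Lemma A.1.** $W$ has exactly $|W|$ shapes.

*Proof.* We use induction on $s$; the case $s=0$ is trivial. Let $W_a=\{w:(a,w)\in W\}$. The vector $(j,b')$ is a shape of $W$ exactly when $b'$ is a shape of at least $j$ of the sets $W_a$. Summing over $b'$ gives $\sum_a|W_a|=|W|$ shapes. ∎

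**Lemma A.2.** Let $W=\Pi(\mathbf x,L)$, with $\mathbf x\in\mathcal X^s$ and $L$ of size $T$. If $s\le d_T+1$, then $|W|\le2^{d_T+1}$. For all $s$ and all $\theta\in(0,1]$,

$$\log|W|\le\theta s+\min\{(d_T+1)\log(2/\theta),\ d_N\log(T^2/\theta)\}.$$

In particular, $d_T\lesssim d_N\log T$.

*Proof.* Put $d=d_T+1$, which we may assume finite for the claims involving it. The first claim follows by repeating a context until the sequence has length $d$.

Let $s\ge d$. For a set $I$ of coordinates, the projection $W_I$ lies in $\Pi(\mathbf x_I,L)$. A shape of $W$ that equals 1 outside $I$ restricts to a shape of $W_I$, since deleting a level without branching preserves the tree.

If $I$ is the set of entries of a shape that exceed 1, this gives $|W_I|\ge2^{|I|}$, so $|I|<d$. Hence every shape equals 1 outside some $I$ of size $d$. By Lemma A.1, each such $I$ accounts for at most $|W_I|\le2^d$ shapes. Therefore $|W|\le\binom sd2^d$.

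Apply $\sum_{i\le d}\binom si\le\theta^{-d}e^{\theta s}$ to this bound, and likewise to (F1). For the last claim take $\theta=1/2$ and $|W|\ge2^s$. ∎

**Lemma A.3.** Let $L$ have size $T$ and let $\gamma\in(0,1]$. Suppose $G\subseteq\Pi$ is $\gamma$-separated under $P$, and $P(f\notin L)\le\gamma/8$ for all $f\in G$. Then

$$\log|G|\lesssim\min\{d_T\log(2/\gamma),\ d_N\log(T/\gamma)\}.$$

*Proof.* It suffices to treat finite $M=|G|\ge2$. Draw $s=\lceil2\gamma^{-1}\log M\rceil$ contexts from $P$. A policy stays in $L$ on all of them with probability at least $(1-\gamma/8)^s\ge e^{-\gamma s/7}$. Two policies agree on all of them with probability at most $e^{-\gamma s}$. Hence

$$\mathbb E|\Pi(\mathbf x,L)|\ge Me^{-\gamma s/7}-\tfrac12M^2e^{-\gamma s}\ge\tfrac12Me^{-\gamma s/7}.$$

Use Lemma A.2 with $\theta=\gamma/7$, together with $\gamma s\le2\log M+1$. This bounds $\frac37\log M$ by 1 plus the minimum in that lemma. ∎

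**Lemma A.4.** Suppose $|\Pi(\mathbf x,L)|\ge2^s$, where $\mathbf x\in\mathcal X^s$ and $s\ge1$. There are a distribution $P$ on these contexts, a random policy $\sigma\in\Pi$ with finitely many values that stays in $L$ on them, and a number $B\ge s/11$ with the following property. For every random variable $Y$ and every policy $g_Y\in\mathcal A^{\mathcal X}$ determined by $Y$,

$$\mathbb E\,P(\sigma=g_Y)\le0.6+I(\sigma;Y)/B.$$

*Proof.* The sum of $\prod_ib_i^{-2}$ over all positive integer vectors is at most $1.65^s$. There are at least $2^s$ shapes, so some shape has

$$B:=\sum_i\log b_i\ge\frac s2\log\frac2{1.65}\ge\frac s{11}.$$

Let $\sigma$ represent a uniform leaf of a tree of this shape, and put $P=\sum_i(\log b_i/B)\,\delta_{x_i}$. Given the earlier coordinates, $\sigma(x_i)$ is uniform on $b_i$ values. So for fixed $g$,

$$\mathbb Ee^{B\,P(\sigma=g)}=\mathbb E\prod_ib_i^{\mathbf 1\{\sigma(x_i)=g(x_i)\}}\le\prod_i(2-1/b_i)\le\prod_ib_i^{0.6}=e^{0.6B}.$$

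Apply the Donsker–Varadhan inequality to the joint law of $(\sigma,Y)$ and the product of its marginals. ∎

**Lemma A.5.** There is a universal $\kappa$ such that $d_{T^u}\lesssim u^\kappa d_T$ for all $T\ge2$ and $u\ge1$.

*Proof.* We may assume $d_N<\infty$. Put $\alpha=1/3200$ and $Q_0=3^{1/\alpha}$. We claim that $d_Q\lesssim d_{Q'}$ whenever $Q\ge Q_0$ and $Q'=Q^{1-\alpha}$. This suffices. Starting from $Q=T^u$, at most $1+\alpha^{-1}\log u$ applications reach $Q\le T$ or $Q<Q_0$, and in the latter case $d_Q\lesssim d_N\le d_T$.

Put $d=d_{Q'}+1$. Take $(P,\sigma,B)$ from Lemma A.4, for a list $L$ of size $Q$ and with $B\ge d_Q/11$. Each $L(x)$ splits into at most $3Q^\alpha\le Q^{2\alpha}$ parts of size at most $Q'$. By Lemma A.2, $\sigma$ therefore has at most $Q^{2\alpha j}2^d$ patterns on any $j\le d$ contexts in the support of $P$.

Let $\tau=\lceil d/(\alpha\log Q)\rceil\le d$. Draw $X_1,\dots,X_\tau$ from $P$ independently of $\sigma$, and let $Z=(X_i,\sigma(X_i))_{i<\tau}$. Then

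$$I(\sigma;Z)\le2\alpha(\tau-1)\log Q+d\le3d.$$

The entropies $H(\sigma(X_j)\mid X_j,(X_i,\sigma(X_i))_{i<j})$ are nonincreasing in $j$, by exchangeability. Their sum over $j\le\tau$ is at most $2\alpha\tau\log Q+d\le3\alpha\tau\log Q$. Hence

$$H(\sigma(X_\tau)\mid X_\tau,Z)\le3\alpha\log Q.$$

The list $L_Z(x)=\{a:\Pr(\sigma(x)=a\mid Z)\ge1/Q'\}$ has size $Q'$. Markov's inequality for the negative log posterior gives $\mathbb E\,P(\sigma\notin L_Z)\le3\alpha/(1-\alpha)\le4\alpha$. So, with probability at least $0.9$, the policy $\sigma$ belongs to

$$F_Z=\{f\in\Pi:P(f\notin L_Z)\le1/80\}.$$

Choose a maximal $0.1$-separated subset of $F_Z$ as a function of $Z$. By Lemma A.3 it has at most $e^{Kd}$ elements. Let $g$ be its element closest to $\sigma$, or a fixed policy if it is empty. Then $\mathbb E\,P(\sigma=g)\ge0.81$, while $I(\sigma;Z,g)\le I(\sigma;Z)+H(g\mid Z)\lesssim d$. Lemma A.4 gives $B\lesssim d$, which proves the claim. ∎

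### A.2 Learning lists without feedback

**Lemma A.6.** For every $J_0\ge1$, from $O(d_{DS}2^{J_0})$ logged context–action pairs one can construct lists $L_1,\dots,L_{J_0}$, with $L_j$ of size $2^{18j}$, such that for every $\pi\in\Pi$,

$$\Pr\big(A=\pi(X)\notin L_j(X)\big)\le2^{-j}.$$

The probability is over the lists and an independent logged pair $(X,A)$.

*Proof.* Start from $L_0=\emptyset$. At stage $j$, put $\beta=2^{-j}$ and $u=\lceil3K_0d_{DS}/\beta\rceil$, and take two fresh blocks of $u$ pairs.

For every subset $U$ of the first block, let $h_U$ be the predictor of (F2) trained on $U$. It is arbitrary if no policy fits $U$. Give it the weight $\beta^{|U|}(1-\beta)^{u-|U|}$. These weights sum to 1.

Process the second block in order. Before its $i$th pair $(X_i,A_i)$, let $L'_i(x)$ consist of the actions predicted at $x$ by at least a fraction $\beta^{17}$ of the current weight. If $A_i\notin L'_i(X_i)$, multiply by $\beta^{-16}$ the weight of every predictor with $h_U(X_i)=A_i$.

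Let $L'$ be a uniformly chosen $L'_i$, and put $L_j=L_{j-1}\cup L'$. Its size is at most $\sum_{i\le j}2^{17i}\le2^{18j}$.

Fix $\pi$ and condition on $L_{j-1}$. Let $E$ be the event $A=\pi(X)\notin L_{j-1}(X)$, and let $b$ be its probability. Let $U$ be the set of pairs of the first block that fall in $E$. Given their number, they are i.i.d. from the law conditioned on $E$, and they are labeled by $\pi$. Since $|U|$ is binomial, (F2) gives

$$\Pr(E,\ h_U(X)\ne A)\le b\,\mathbb E\frac{K_0d_{DS}}{|U|+1}\le\frac{K_0d_{DS}}{u+1}\le\frac\beta3.$$

Let $M$ count the updates of the weight of $h_U$. Each round multiplies the total weight by at most $1+\beta$. Comparing the final weight of $h_U$ with the total gives

$$16M\log(1/\beta)\le|U|\log(1/\beta)+3\beta u.$$

Each $L'_i$ is independent of the $i$th pair, so

$$\Pr(A=h_U(X)\notin L'(X))=\mathbb EM/u\le b/16+\beta/3.$$

Thus $L_j$ misses with conditional probability at most $b/16+2\beta/3$. By induction $\mathbb Eb\le2\beta$, so the unconditional probability is at most $\beta$. ∎

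### A.3 The selection step

Draw $X_{2t}$ from $P_X$ independently of the data, and put

$$v(x,h)=\sum_a(h\wedge C\pi_0)(a|x)\,r(x,a),\qquad V'(h)=\frac1t\sum_{i=t+1}^{2t}v(X_i,h).$$

Write $\hat V=-\hat R_C$ and $\xi=\hat V-V'$. Let $\mathcal G$ be generated by the pool, the seed and the unordered pairs $\{X_i,X_{t+i}\}$. The candidates are $\mathcal G$-measurable.

**Lemma A.7.** (a) $-\mathbb ER_C(\hat\pi)=\mathbb EV'(\hat h)$.

(b) For at most $M$ $\mathcal G$-measurable policies,

$$\big\|\max_h|\xi(h)|\big\|_{L^2}\lesssim\sqrt{\frac{C\log(2M)}t}+\frac{C\log(2M)}t.$$

For at most $M$ $\mathcal G$-measurable pairs of deterministic policies with $\hat P(f\ne f')\le\rho$, the same bound holds for $\xi(f)-\xi(f')$, with $C\rho$ in place of $C$ under the root.

*Proof.* For (a), the left side is $\mathbb Ev(X_{2t},\hat h)$, and $\hat h$ is invariant under permutations of $X_{t+1},\dots,X_{2t}$.

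For (b), condition on $\mathcal G$. The orders within the pairs are independent and uniform. So $\xi(h)$ is an average of $t$ independent centered terms, each of magnitude at most $C$ and with second moment $O(C)$. In $\xi(f)-\xi(f')$, at most $2t\rho$ terms can be nonzero. Apply Bernstein's inequality and a union bound, and integrate the tail. ∎

## Appendix B: Proofs and Details of Section 4

### B.1 Upper bound in Theorem 4.1

Let $\varepsilon=\sqrt{Cd_C/n}+Cd_{DS}/N$. Regret is at most 1, so we may assume $K\varepsilon\le1/16$. Run Algorithm 1 with $K\varepsilon\le\eta<2K\varepsilon$. For large $K$, the pool suffices for Lemma A.6, and $Cd_C/t\le\eta^2$.

Let $\pi$ be $C$-covered. Lemma A.6 gives $\mathbb E\hat P(\pi\notin\Lambda_s)\le2^{-s}$, and hence $\mathbb E\Omega(\pi)\le5$. The size of $\Lambda_s$ is at most $C^{18(s+2)}$.

*Entropy.* Fix $l<J-3$ and $0\le i\le J-3-l$. Put $s=\min\{J,2(i+l+3)\}$. By the definition of $\Omega$, every $f\in F_l$ has $\hat P(f\notin\Lambda_s)\le2^{-i}/8$. By Lemmas A.3 and A.5, every $2^{-i}$-separated $G\subseteq F_l$ satisfies

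$$\log(2|G|)\lesssim d_C(i+1)^{\kappa+1}(l+1)^\kappa.$$

The remaining set $G_{J-3}$ is a singleton.

*Chaining.* For nonempty $G_l$, let $Z_l=\max_{f\in G_l}|\xi(f)|$. Take maximal $2^{-i}$-separated subsets of $G_l$ for $i=0,\dots,J-3-l$. The first is a singleton and the last is $G_l$. Link each element at level $i\ge1$ to an element at level $i-1$ within distance $2^{1-i}$. Lemma A.7(b) gives

$$\|Z_l\|_{L^2}\lesssim(l+1)^\kappa\sum_{i=0}^J(i+1)^{\kappa+1}\big(\eta2^{-i/2}+\eta^2\big)\lesssim\eta(l+1)^\kappa,$$

where we used $\eta\le2^{-i}$. Therefore $Z=\max_l(Z_l-\eta2^l)_+$ satisfies

$$\mathbb EZ\le\sum_l\frac{\mathbb EZ_l^2}{\eta2^l}\lesssim\eta.$$

*Comparison.* Let $l^*$ be the least level with $\pi\in F_{l^*}$, so that $2^{l^*}\le1+2\Omega(\pi)$. By maximality, some $f^*\in G_{l^*}$ has $\hat P(f^*\ne\pi)\le8\eta2^{l^*}$. If $(\hat l,\hat h)$ is selected, then

$$V'(\hat h)\ge\hat V(\hat h)-\eta2^{\hat l}-Z\ge\hat V(f^*)-\eta2^{l^*}-Z\ge V'(f^*)-2\eta2^{l^*}-2Z\ge V'(\pi)-18\eta2^{l^*}-2Z.$$

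Take expectations and use Lemma A.7(a), $R\le R_C$ and $R_C(\pi)=R(\pi)$. The regret is $O(\eta)$.

If $\pi_0$ is known, take $\Lambda_s(x)=\{a:\pi_0(a|x)\ge1/C\}$ for all $s$. The same proof then applies with $\varepsilon=\sqrt{Cd_C/n}$. ∎

### B.2 Lower bounds in Theorems 4.1 and 4.3

*The feedback term.* Take $(P,\sigma,B)$ from Lemma A.4, for a list $L$ of size $C$. We can have $B\ge d_C/11$, or $B$ arbitrarily large if $d_C=\infty$. Put $P_X=P$.

At each context in the support, fix $a_x\in L(x)$. Let $\pi_0$ give probability $1/C$ to each other action of $L(x)$, and the remainder, which is at least $1/C$, to $a_x$. Then $\sigma$ is $C$-covered. Neither $P_X$ nor $\pi_0$ depends on $\sigma$, so we may reveal them.

Rewards are Bernoulli. The mean is $1/2$ at $a_x$, is $1/2+\Delta$ at $\sigma(x)$ if $\sigma(x)\ne a_x$, and is $1/2-\Delta$ elsewhere, where

$$\Delta=\min\{1/4,\sqrt{CB/(80n)}\}.$$

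Compare with the law in which every $a\ne a_x$ has mean $1/2-\Delta$. This gives

$$I(\sigma;S)\le\frac nC\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\Delta)\,\|\,\mathrm{Ber}(\tfrac12-\Delta)\big)\le\frac{16n\Delta^2}C\le\frac B5.$$

By Lemma A.4, applied to actions drawn from $\hat\pi$, the learner disagrees with $\sigma$ with probability at least $1/5$. Each disagreement costs at least $\Delta$. Hence $\mathcal M(n,\infty)$, $\mathcal M(n,m)$ and $\overline{\mathcal M}(n,m)$ are all $\gtrsim\min\{1,\sqrt{Cd_C/n}\}$.

*The DS term.* If $|\mathcal A|=2$ or $d_{DS}=1$, then $d_{DS}=d_N$ and the feedback term already dominates. Otherwise, let $\sigma$ be uniform on a pseudo-cube over contexts $x_1,\dots,x_s$. Here $s=d_{DS}\ge2$, or $s$ is arbitrarily large if $d_{DS}=\infty$. For each $i<s$, choose an action $a_i$ with $\Pr(\sigma(x_i)=a_i)\le1/3$.

Give mass $u$ to each $x_i$ with $i<s$, and the rest to $x_s$. At $x_s$ the logging policy plays $\sigma(x_s)$. At $x_i$ with $i<s$, it tosses a coin with heads probability $\lambda$, playing $\sigma(x_i)$ on heads and $a_i$ on tails. The reward is $\mathbf 1\{a=\sigma(x)\}$. Assume $Nu\lambda\le1/2$.

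Fix $i<s$. With probability at least $1/2$, independently of $\sigma$, no sample at $x_i$ has heads. On this event the data, including propensities and rewards, depend on $\sigma$ only through its other coordinates and the bit $\mathbf 1\{\sigma(x_i)=a_i\}$. Given these, $\sigma(x_i)$ is uniform on some set of actions.

This set is a singleton only in two cases: either $\sigma(x_i)=a_i$, or $\sigma$ has a unique neighbor in direction $i$ and that neighbor takes the value $a_i$. Each case has probability at most $1/3$; for the second, the map to the neighbor is injective.

So the learner errs at $x_i$ with probability at least $\frac12\cdot\frac13\cdot\frac12$, and its regret is at least $(s-1)u/12$.

For Theorem 4.1, take $\lambda=1/C$ and $u=\min\{1/(s-1),\,C/(2N)\}$. For Theorem 4.3, take

$$u=\min\Big\{\frac1{s-1},\sqrt{\frac{C-1}{2N(s-1)}}\Big\},\qquad\lambda=\frac{(s-1)u}{C-1}.$$

Then $\mathbb E[1/\pi_0(\sigma(X)|X)]\le1+(s-1)u/\lambda=C$, as required. ∎

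### B.3 Proof of Corollary 4.2

Part (a) follows by substituting the rates of Theorem 4.1.

For (b), fixing the last coordinate splits a pseudo-cube into at least two pseudo-cubes of one dimension less. So a pseudo-cube of dimension $s$ has at least $2^s$ points, and $d_{DS}\le d_k$. Now apply Lemma A.2 or Lemma A.5, together with $\min(1,y)\le\sqrt y$.

For (c), take a pseudo-cube of dimension $d$ in the class of (F3). It has $d_{DS}=d$ and $d_C\lesssim\log C$. ∎

### B.4 Upper bound in Theorem 4.3

We may assume that the claimed bound is below a small constant. Put

$$\nu^2=\frac1C\Big(\frac{d_N\log(en)}n+\frac{d_{DS}}N\Big).$$

Lemma A.6 gives a list $L$ of size $n^{18}$ with miss probability $\beta\lesssim d_{DS}/N+1/n$. Since $1\le p/\nu+\nu/p$ for all $p>0$, the comparator satisfies $\Pr(\pi(X)\notin L(X))\le\beta/\nu+\nu C$.

For each $\gamma=2^{-i}$ with $0\le i\le\lceil\log_2n\rceil$, take a maximal $\gamma$-separated subset of $\{f\in\Pi:\hat P(f\notin L)\le\gamma/8\}$. Let $G$ be their union together with one fixed policy. By Lemma A.3, $\log|G|\lesssim d_N\log(en)$. The element $f^*$ of $G$ closest to $\pi$ satisfies $\hat P(f^*\ne\pi)\le16\hat P(\pi\notin L)+1/n$.

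In the selection step, maximize over $G$ the implicit exploration estimator

$$\tilde V(f)=\frac1t\sum_{i\le t}\frac{-c_i\,\mathbf 1\{a_i=f(X_i)\}}{p_i+\nu}.$$

Put $V''(f)=\frac1t\sum_{i>t}r(X_i,f(X_i))$. As in Lemma A.7(a), $-\mathbb ER(\hat\pi)=\mathbb EV''(\hat h)$.

For $y\in[0,1]$ we have $\nu y/(p+\nu)\le\log(1+\nu y/p)$. Given the contexts, the exponential of $\nu$ times the $i$th term of $\tilde V(f)$ therefore has mean at most $e^{\nu r(X_i,f(X_i))}$. Averaging over the orders within the pairs gives

$$\mathbb E\big[e^{\nu t(\tilde V(f)-V''(f))}\mid\mathcal G\big]\le e^{t\nu^2/2}.$$

Hence $\mathbb E\max_G(\tilde V-V'')\lesssim d_N\log(en)/(\nu n)+\nu$. Also,

$$\mathbb E\tilde V(\hat h)\ge\mathbb E\tilde V(f^*)\ge-R(\pi)-\nu C-2\,\mathbb E\hat P(f^*\ne\pi).$$

The regret is thus $\lesssim\nu C+\nu^{-1}(d_N\log(en)/n+d_{DS}/N)$, which is the claim. ∎

## Appendix C: Proofs and Details of Section 5

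### C.1 Proof of Theorem 5.1

A learner given $P_X$ and $\pi_0$ can simulate $S_u$, and a supervised learner can discard feedback. This proves necessity. For sufficiency, run Algorithm 2 and fix $\pi\in\Pi$.

*Step 1: $q$ covers the truncated comparator.* Put $r_j=\mathbf 1\{q_{j-1}<C\pi_0\}$ and $\Phi_j(h)=\mathbb E_X\sum_ar_j\cdot(h\wedge C\pi_0)$. Given the earlier blocks, block $j$ is a known-feedback dataset for the reward $r_j$. So $\mathbb E\Phi_j(\pi)\le\mathbb E\Phi_j(f_j)+\varepsilon$.

At each $(x,a)$, the values $r_j$ are nonincreasing in $j$. If $j'$ is the last index with $r_{j'}=1$, then

$$\sum_jr_j\cdot(f_j\wedge C\pi_0)\le q_{j'-1}+C\pi_0\le2C\pi_0.$$

The sum is zero if there is no such index. Hence $\sum_j\Phi_j(f_j)\le2C$. Since $r_j\ge\mathbf 1\{q<C\pi_0\}$, averaging over $j$ gives

$$\mathbb E\sum_a\mathbf 1\{q<C\pi_0\}\,(\pi\wedge C\pi_0)\le\varepsilon+2C/T\le3\varepsilon.\tag{1}$$

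*Step 2: some mixture nearly dominates $\pi\wedge q$.* Condition on $q$ and $\hat P$, and write $\langle u,g\rangle=\mathbb E_{X\sim\hat P}\sum_au(X,a)g(X,a)$. The following sequences are used only in the analysis.

Start from $g_1=0$. Let $h_j\in H_j$ maximize $\langle h\wedge q,g_j\rangle$, and put $u_j=\pi\wedge q-h_j\wedge q$. Let $g_{j+1}$ be the pointwise projection of $g_j+\varepsilon u_j/(2q)$ onto $[0,1]$, with $0/0=0$.

The function $g_j$ is determined before $H_j$ is generated. Consider the instance with contexts from $\hat P$, logging policy $q/T$ and Bernoulli rewards of mean $g_j$. Its truncated risk at level $T$ is $-\langle h\wedge q,g_j\rangle$. Whatever rewards are drawn for the simulated samples, the output of $\mathsf A_\infty$ lies in $H_j$. Hence $\mathbb E\langle u_j,g_j\rangle\le\varepsilon$.

At each $(x,a)$, apply the regret bound of projected gradient ascent on $[0,1]$ with step $\varepsilon/2$ (Zinkevich, 2003): for gradients $z_j$, the regret is at most $1/\varepsilon+\frac\varepsilon4\sum_jz_j^2$. Take $z_j=u_j/q\in[-1,1]$ and multiply by $q$ to get

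$$\Big(\sum_ju_j\Big)_+\le\sum_jg_ju_j+\frac q\varepsilon+\frac\varepsilon4\sum_j|u_j|.$$

We have $\sum_aq=T$ and $\sum_a|u_j|\le2$. The candidate $h^*=\frac1{T'}\sum_jh_j$ therefore satisfies

$$\mathbb E\langle(\pi\wedge q-h^*)_+,1\rangle\le\varepsilon+\frac T{\varepsilon T'}+\frac\varepsilon2\le2\varepsilon.\tag{2}$$

*Step 3: selection.* At every context,

$$v(x,h^*)\ge v(x,\pi)-\sum_a\mathbf 1\{q<C\pi_0\}(\pi\wedge C\pi_0)-\sum_a(\pi\wedge q-h^*)_+.$$

The policy $h^*$ is $\mathcal G$-measurable, so $\mathbb EV'(h^*)=\mathbb E\,\mathbb E_{X\sim\hat P}v(X,h^*)$. Since $q$ is independent of $\hat P$, (1) and (2) give $\mathbb EV'(h^*)\ge-R_C(\pi)-5\varepsilon$.

The logarithm of the number of candidates is at most $T'n_\infty(T,\varepsilon)\lesssim C\varepsilon^{-3}n_\infty(T,\varepsilon)$. By Lemma A.7(b) and the assumption on $n$, we have $\mathbb E\max|\xi|\le\varepsilon/2$. So $\mathbb EV'(\hat h)\ge\mathbb EV'(h^*)-\varepsilon$, and Lemma A.7(a) completes the proof. ∎

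### C.2 Proof of Proposition 5.2

Put $b=\lceil8C/\varepsilon\rceil$, $Q=b^2$ and $c=1/(4Q^2\log Q)$. Let $\mathcal X=\{1,\dots,s\}$ and $\mathcal A=\{1,\dots,s\}\times\{1,\dots,Q\}$, so that $k=Qs$. An $s\times s$ table $F$ with entries in $\{1,\dots,Q\}$ defines the policy $\pi_F(\cdot|x)$ that is uniform on $\{(j,F(x,j)):j\le s\}$.

Draw $M=\lceil e^{s/(2Q^2)}\rceil$ independent uniform tables. For large $s$, the following hold together with positive probability.

1. Any two tables agree in at most $2s/Q$ entries of each row. By Hoeffding's inequality, this fails with probability at most $sM^2e^{-2s/Q^2}\to0$.
2. Every assignment of values to $\ell\le cs+1$ cells is matched by a fraction of the tables between $\frac12Q^{-\ell}$ and $2Q^{-\ell}$. This follows from Chernoff's bound, because there are $e^{O(s\log s)}$ assignments and each expected count is at least $e^{s/(4Q^2)}/Q$.

Let $\Pi$ consist of the policies of such a family.

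(a) Take $P_X$ uniform, $F$ uniform in the family and $\pi_0=\pi_F$. The reward is 1 on the support of $\pi_F$ and 0 elsewhere. All logged propensities equal $1/s$, and all observed rewards equal 1.

If $N\le cs$, the data reveal only the values of at most $cs$ cells, whose positions are independent of $F$. At an unseen context, property 2 bounds the posterior mean reward of every action by $4/Q$. The regret against $\pi_F$ is at least $(1-c)(1-4/Q)\ge1/2$.

(b) Put $w(\pi)=\mathbb E\sum_a(\pi\wedge C\pi_0)=\mathbb E\min\{\pi(A|X)/p,\,C\}$. It can be estimated without feedback.

Take any $b$ distinct policies. An action used by $\mu$ of them contributes at most $C\pi_0(a|x)+\binom\mu2/s$ to the sum of their truncated masses. By property 1,

$$\sum_{i=1}^bw(\pi_i)\le C+\binom b2\frac2Q\le2C\le\frac{b\varepsilon}4.$$

So fewer than $b$ policies have $w>\varepsilon/4$.

By Hoeffding's inequality, $m\ge c_2k$ samples estimate every $w(\pi)$ within $\varepsilon/8$, with probability at least $1-\varepsilon/4$. Keep the policies whose estimate exceeds $3\varepsilon/8$, and minimize the truncated IPS estimator on $S$ among them. Output any policy if none is kept.

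On the good event, fewer than $b$ policies are kept. Bernstein's inequality then bounds the expected excess truncated risk over each of them by $\varepsilon/2$. A discarded policy has $R_C\ge-\varepsilon/2$, so the excess over it is also at most $\varepsilon/2$. The bad event adds at most $\varepsilon/4$. ∎
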